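# The worst-case strength of mixing relaxations for lot-sizing on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Summa and Wolsey showed that mixing inequalities dominate the $(Q,S_Q)$ inequalities for uncapacitated lot-sizing on a tree. We show that, for every tree and every constant capacity, they dominate all valid inequalities with nonnegative coefficients up to an absolute constant factor. Equivalently, with nonnegative demands and costs, the optimal value is at most 35 times the value of the mixing relaxation. The factor improves to 2 without storage costs, which covers all nontrivial facets once the intermediate stocks are eliminated, and to $e/(e-1)$ with Wagner–Whitin costs. For Wagner–Whitin costs on trees of height two, the worst-case ratio is exactly $4/3$.

**Keywords:** Stochastic Lot-Sizing, Mixing Sets, Integrality Gap, Randomized Rounding.

## 1 Introduction

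Guan et al. [10] introduced the $(Q,S_Q)$ inequalities for uncapacitated lot-sizing on a scenario tree. Di Summa and Wolsey [6] defined mixing set relaxations for the problem with constant capacities, and proved that in the uncapacitated case these imply every $(Q,S_Q)$ inequality. Mixing sets give the convex hull of the one-period newsboy model [5], but an example in [6] shows that they miss facets on a tree of height two. Other work has produced further cutting planes [9], dynamic programs [8, 11] and integral extended formulations for the uncapacitated problem [17]. We know of no earlier bound on how much the mixing relaxation can lose on a general tree.

The closest quantitative results concern a single scenario. There mixing sets are exact for Wagner–Whitin costs [16], and flow cover inequalities are within a factor 2 of the optimum [2, 13]. These guarantees do not carry over scenario by scenario: on a tree with three nodes, convexifying each scenario separately leaves an unbounded gap (Example 1).

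Our aim is to extend the domination theorem of [6] from one family of inequalities to all valid inequalities with nonnegative coefficients, and to constant capacities. Some loss is then unavoidable. Following Goemans [7], we measure it by the factor by which the right-hand side must be divided, that is, by the integrality gap. We bound this factor independently of the tree, the demands and the capacity.

Section 2 describes the relaxation. In Section 3 we prove the main result, a factor 35 for arbitrary nonnegative costs. In Section 4 we obtain a factor 2 when there are no storage costs, and apply it to the facets. In Section 5 we obtain a factor $e/(e-1)<1.582$ for Wagner–Whitin costs using only one mixing set per node, and show that for these costs the exact worst case on trees of height two is $4/3$. Only this last constant is shown to be best possible.

## 2 The Model and its Mixing Relaxation

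Let $T$ be a tree with node set $V$ and root $0$, and let $p(v)$ be the parent of $v$. The root has an artificial parent $-1$, and $V^+=V\cup\{-1\}$. Let $S(v)$ consist of $v$ and its descendants. For $w\in S(\mu)$, the *segment* $(\mu,w]$ is the set of nodes other than $\mu$ on the path from $\mu$ to $w$. We write $P(w)=(-1,w]$, $x(U)=\sum_{u\in U}x_u$ and $a^+=\max\{a,0\}$.

Given demands $d_v\ge0$, a capacity $C>0$ and nonnegative costs $P_v,Q_v,H_v$, the problem is

$$\mathrm{OPT}=\min\ \sum_{v\in V}(P_vx_v+Q_vy_v)+\sum_{v\in V^+}H_vs_v$$

$$s_{p(v)}+x_v=d_v+s_v,\qquad x_v\le Cy_v\qquad\text{for } v\in V, \tag{1}$$

$$s\ge0,\qquad x\ge0,\qquad y\in\{0,1\}^V. \tag{2}$$

Put $D_v=d(P(v))$, so that $D_{-1}=0$. We describe solutions by their cumulative supplies. Any numbers $Z_v$ with

$$Z_v\ge D_v\quad(v\in V^+),\qquad 0\le Z_v-Z_{p(v)}\le C\quad(v\in V) \tag{3}$$

give a feasible solution $(s',x',y')$: take $s'_v=Z_v-D_v$ and $x'_v=Z_v-Z_{p(v)}$, and let $y'_v=1$ exactly when $x'_v>0$.

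### Mixing Sets

For a vector $b$, the mixing set is

$$X^{MIX}(b)=\{(\sigma,\zeta)\in\mathbb R_+\times\mathbb Z_+^n:\ \sigma+C\zeta_i\ge b_i \text{ for all } i\}.$$

Its convex hull is known [12, 15]. We need it in the following form.

**Lemma 1** *For $\zeta\in\mathbb R^n_+$,*

$$\varphi_b(\zeta):=\int_0^1\max_i\big(b_i-C\lfloor\zeta_i+\alpha\rfloor\big)^+d\alpha=\int_0^C\max_i\Big(\Big\lceil\frac{b_i-\tau}{C}\Big\rceil-\zeta_i\Big)^+d\tau. \tag{4}$$

*The function $\varphi_b$ is convex and nonincreasing, and $\mathrm{conv}(X^{MIX}(b))=\{(\sigma,\zeta):\zeta\ge0,\ \sigma\ge\varphi_b(\zeta)\}$.*

**Proof:** Every real $a$ satisfies $a^+=\int_0^C\lceil(a-\tau)/C\rceil^+d\tau$. Hence the first integrand equals $\int_0^C\lceil G(\tau)-\alpha\rceil^+d\tau$, where $G(\tau)=\max_i(\lceil(b_i-\tau)/C\rceil-\zeta_i)$. Integrating over $\alpha$ and using the same identity with $C=1$ gives (4).

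The second expression in (4) is convex and nonincreasing in $\zeta$. For integer $\zeta$, the first is the least feasible value of $\sigma$. Thus $\sigma\ge\varphi_b(\zeta)$ on the convex hull. Conversely, since $\int_0^1\lfloor\zeta_i+\alpha\rfloor d\alpha=\zeta_i$, the first expression writes $(\varphi_b(\zeta),\zeta)$ as a convex combination of points of $X^{MIX}(b)$. □

For $v\in V^+$ and $U\subseteq V$, put $\zeta^U_{vw}=y\big(P(w)\setminus(P(v)\cup U)\big)$. By Propositions 2 and 3 of [6], every solution of (1)–(2) satisfies the mixing system

$$\big(s_v+x(U)\big)+C\zeta^U_{vw}\ge D_w-D_v\qquad\text{for all } w\in V \text{ with } D_w>D_v. \tag{5}$$

The *mixing relaxation* $R^{MIX}$ is the linear relaxation of (1)–(2) together with the convex hulls of the mixing sets (5), for all $v$ and $U$. Using only the $|V|+1$ sets with $U=\emptyset$ gives a weaker relaxation $R_0^{MIX}$. We denote the optimal values over these two relaxations by $\mathrm{MIX}$ and $\mathrm{MIX}_0$. Thus $\mathrm{MIX}_0\le\mathrm{MIX}\le\mathrm{OPT}$.

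In Sections 3 and 4 we use the rows of (5) one at a time.

**Lemma 2** *Let $(s,x,y)\in R^{MIX}$, $\mu\in V^+$, $v,w\in S(\mu)$ and $b=D_w-D_v$. For every $\lambda\in[0,1]^{(\mu,w]}$,*

$$s_v+\sum_{u\in(\mu,w]}(1-\lambda_u)x_u\ \ge\ \varphi_b\Big(\sum_{u\in(\mu,w]}\lambda_uy_u\Big).$$

**Proof:** If $b\le0$, the right-hand side is zero. Otherwise let $U\subseteq(\mu,w]$ be a random set containing each $u$ with probability $1-\lambda_u$. As $P(w)\setminus P(v)\subseteq(\mu,w]$, Lemma 1 gives $s_v+x(U)\ge\varphi_b\big(y((\mu,w]\setminus U)\big)$. Take expectations and apply Jensen's inequality. □

We also use the standard *shift rounding* of a vector $t\in[0,1]^V$, see for instance [1, 14]. Draw $\theta$ uniformly from $[0,1)$ and choose node $u$ when

$$\lfloor\theta+t(P(u))\rfloor>\lfloor\theta+t(P(p(u)))\rfloor.$$

Node $u$ is chosen with probability $t_u$. By telescoping, every segment $I$ contains at least $\lfloor t(I)\rfloor$ chosen nodes.

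The next example shows that inequalities linking different scenarios are necessary for any constant bound.

**Example 1** *Let the root have demand $0$ and two children $1,2$ with demands $1$ and $1+\varepsilon$, where $0<\varepsilon<1$ and $C=2$. The only nonzero costs are $H_1=1/\varepsilon$ and $Q_2=1$. Every solution has $y_2=1$ or $s_1\ge\varepsilon$, so $\mathrm{OPT}\ge1$.*

*Consider the point whose nonzero coordinates are $s_{-1}=s_0=y_1=1$, $x_2=\varepsilon$ and $y_2=\varepsilon/(1+\varepsilon)$. It is integral on the first scenario. On the second, it is a convex combination of the solution that produces everything at node $2$ and the solution that holds everything in initial stock. Its cost is less than $\varepsilon$.*

## 3 Arbitrary Nonnegative Costs

Fix $(s,x,y)\in R^{MIX}$ and let $\gamma=5/4$. We construct a random feasible solution whose expected stocks, production levels and set-ups are at most constant multiples of $s$, $x$ and $y$.

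To control the stocks, we never let $Z_v$ exceed the *ceiling*

$$c_v=\min\{D_w+\gamma s_w:\ w\in S(v)\}.$$

Note that $0\le c_{p(v)}\le c_v$.

Call $u\in V$ *light* if $x_u>0$ and $y_u<1/25$. For a light node put $r_u=x_u/(5y_u)\le C/5$ and $m_u=0$. For any other node put $m_u=\min\{C,\gamma x_u\}$. The amount $m_u$ will always be produced, as far as the ceiling permits, so we work with the net quantities

$$\bar D_v=D_v-m(P(v)),\qquad \bar c_v=c_v-m(P(v)).$$

The net ceilings need not be monotone along a path.

A *deletion* on a segment assigns a number $\lambda_u\in[0,1]$ to each of its light nodes. Its *weight* is $\sum\lambda_uy_u$ and its *residue* is $N(\lambda)=\gamma\sum(1-\lambda_u)x_u$, both sums being over these light nodes.

**Lemma 3** *If $\lambda$ is a deletion on $(\mu,w]$ of weight at most $1/5$, then $\bar D_w\le\bar c_\mu+N(\lambda)$.*

**Proof:** Choose $v\in S(\mu)$ with $c_\mu=D_v+\gamma s_v$, and let $b=D_w-D_v$. Let $k$ be the number of nodes of the segment with $m_u=C$. Extend $\lambda$ by $1$ on these nodes and by $0$ on the remaining nodes that are not light. Then $\sum_{u\in(\mu,w]}\lambda_uy_u\le k+1/5$. The first expression in (4) gives $\varphi_b(k+1/5)\ge\frac45(b-kC)$. Multiplying the inequality of Lemma 2 by $\gamma$, we obtain

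$$D_w-D_v\le\gamma s_v+N(\lambda)+m((\mu,w]),$$

which is the claim. □

Define the *center* of a node $u\in V$ by

$$Y_u=\max\{\bar D_w-N(\lambda):\ w\in S(u),\ \lambda\text{ a deletion on }(u,w]\text{ of weight at most }1/10\}.$$

Concatenating two deletions and applying Lemma 3 shows that

$$Y_u\le\bar c_\mu+N(\lambda)\quad\text{for every deletion }\lambda\text{ on }(\mu,u]\text{ of weight at most }1/10. \tag{6}$$

### 3.1 The Rounding

The probability space is $[0,1)$ with Lebesgue measure, and all events are finite unions of half-open intervals. No independence is needed.

For light $u$, let $g_u$ be the largest number $2^j\le r_u$ with $j\in\mathbb Z$, and put $t_u=2\gamma x_u/g_u$. Since $g_u>x_u/(10y_u)$, we have $t_u<25y_u<1$. For each power of two $g$, apply shift rounding to the vector equal to $t_u$ on the light nodes with $g_u=g$ and to $0$ elsewhere. This determines which light nodes are *chosen*.

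The net supply is kept as the sum of two random variables, an *anchor* $A$ and a *buffer* $B$. At node $-1$ we set $A=c_{-1}$ and $B=0$. Each $u\in V$ inherits the final values of its parent and modifies them as follows.

1. If $u$ is light and chosen, add $g_u$ to $B$.
2. If $u$ is light, call an outcome *eligible* when $A\ge Y_u-2r_u$. Take an event $G_u$ of probability $\min\{10y_u,\Pr(\text{eligible})\}$ consisting of eligible outcomes with the smallest anchors, breaking ties arbitrarily. On $G_u$, add $4r_u$ to $A$.
3. If $A+B>\bar c_u$, *reset* $A=\bar c_u$ and $B=0$.

Let $A_u,B_u$ be the resulting values, and put $Z_u=m(P(u))+A_u+B_u$. Step 1 takes care of demand that is met by many small lots. Step 2 takes care of demand that is met by one large lot.

**Lemma 4** *For every outcome and every $w\in V^+$, $A_w+B_w\ge\bar D_w$.*

**Proof:** Partition $[0,1)$ into finitely many cells of positive measure on which all the choices above are constant. Suppose that the claim fails at $w$ on a cell $\omega$. Let $a=A_w(\omega)$ and $R=\bar D_w-a$, so that $R>B_w(\omega)\ge0$.

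Let $\mu_0$ be the last node of $P(w)$ at which $\omega$ is reset, or $-1$ if there is none. From $\mu_0$ to $w$ the anchor of $\omega$ is nondecreasing, and it starts at $\bar c_{\mu_0}$. So there is a last node $\mu\in P(w)\cup\{-1\}$ with $\bar c_\mu\le a$, and $\mu$ does not precede $\mu_0$. The segment $I=(\mu,w]$ has two properties.

(a) The cell $\omega$ is not reset in $I$.

(b) For any outcome, an anchor that exceeds $a$ at some point of $I$ stays above $a$ for the rest of $I$. This is because $\bar c_u>a$ for all $u\in I$.

The light nodes of $I$ have $\sum y_u>1/10$. Otherwise we could delete them all, and Lemma 3 would give $\bar D_w\le\bar c_\mu\le a$. Deleting light nodes in nonincreasing order of $r_u$, the last one possibly in part, we obtain a deletion $\lambda$ on $I$ of weight exactly $1/10$ and a number $\rho>0$ such that

$$r_u\ge\rho\ \text{ if }\lambda_u>0,\qquad r_u\le\rho\ \text{ if }\lambda_u<1.$$

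Write $N=N(\lambda)$. By Lemma 3, $R\le N$.

For each power of two $g\le\rho$, Step 1 adds at least $2\gamma\sum x_u-g$ to the buffer along $I$, where the sum is over the light $u\in I$ with $g_u=g$. These powers of two add up to at most $2\rho$, and every light node with $\lambda_u<1$ has $g_u\le\rho$. By (a), $B_w(\omega)\ge2N-2\rho$. Therefore

$$R>2N-2\rho,\qquad\text{and hence}\qquad N<2\rho. \tag{7}$$

For $u\in I$, let $N_u$ be the residue of the restriction of $\lambda$ to $(\mu,u]$. It is nondecreasing along $I$ and lies in $[0,N]$. The definition of $Y_u$ and (6) give

$$a+R-N+N_u\ \le\ Y_u\ \le\ a+N_u. \tag{8}$$

Now fix a light $u\in I$ with $\lambda_u>0$. We first show that $\omega$ is eligible at $u$. Let $a'\le a$ be the anchor with which $\omega$ enters $u$. If $a'=a$, then (7) and (8) give $Y_u-2r_u\le a+N-2\rho<a'$.

If $a'<a$, let $u'$ be the first node of $I$, at or after $u$, with $\omega\subseteq G_{u'}$. Then $a'\ge Y_{u'}-2r_{u'}$ and $a'+4r_{u'}\le a$, so $a'\ge2Y_{u'}-a$. By (7) and (8),

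$$a'\ \ge\ a+2R-2N+2N_{u'}\ >\ a+N_u-2\rho\ \ge\ Y_u-2r_u.$$

So $\omega$ is eligible in both cases.

After Step 2 at $u$, every outcome in $G_u$ has an anchor of at least

$$Y_u+2r_u\ \ge\ a+R-N+2\rho\ >\ a.$$

Hence $\omega$ is disjoint from $G_u$. Since $\omega$ is eligible, it follows that $\Pr(G_u)=10y_u$, and that every outcome in $G_u$ entered $u$ with an anchor of at most $a'\le a$.

By (b), the events $G_u$ with $\lambda_u>0$ are therefore pairwise disjoint. Their total probability is at least $10\sum\lambda_uy_u=1$. But they all miss $\omega$, which has positive probability, a contradiction. □

The main result follows.

**Theorem 5** *For every tree, every capacity $C$ and every $(s,x,y)\in R^{MIX}$, there is a random solution $(s',x',y')$ of (1)–(2) such that, componentwise,*

$$s'\le\tfrac54\,s\ \text{ always},\qquad \mathbb E\,x'\le\tfrac{21}{2}\,x,\qquad \mathbb E\,y'\le35\,y.$$

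*Hence $\mathrm{OPT}\le35\,\mathrm{MIX}$ for all nonnegative costs. Equivalently, every valid inequality $Hs+Px+Qy\ge\delta$ with nonnegative coefficients holds on $R^{MIX}$ with $\delta$ replaced by $\delta/35$.*

**Proof:** Let $\Delta_u$ be the total amount added at $u$ in Steps 1 and 2. Then

$$Z_u=\min\{c_u,\ Z_{p(u)}+m_u+\Delta_u\}.$$

As $Z_{p(u)}\le c_{p(u)}\le c_u$, we have $0\le x'_u\le m_u+\Delta_u$. The last quantity is at most $5r_u\le C$ if $u$ is light, and equals $m_u\le C$ otherwise. Together with Lemma 4, this proves (3). Also $s'_v\le c_v-D_v\le\gamma s_v$.

If $u$ is light, then

$$\mathbb E\,x'_u\le t_ug_u+40y_ur_u=\tfrac{21}2x_u,\qquad \mathbb E\,y'_u\le t_u+10y_u\le35y_u.$$

If $u$ is not light, then $x'_u\le\gamma x_u$, and $y'_u=1$ is possible only when $y_u\ge1/25$. Finally, some outcome costs no more than the expected cost. □

## 4 The Facets

When storage is free the ceilings are not needed, and a simpler rounding gives a better constant. We first observe that $R^{MIX}$ satisfies, on each path, covering inequalities of the kind used in [2, 3, 13].

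**Lemma 6** *Let $(s,x,y)\in R^{MIX}$, $w\in V$ and $K\subseteq P(w)$ with $R=D_w-C|K|>0$. Then*

$$s_{-1}+\sum_{u\in P(w)\setminus K}\min\{x_u,Ry_u\}\ \ge\ R.$$

**Proof:** If $R\ge C$, each minimum equals $x_u$ and the claim follows from (1). If $R<C$, the second expression in (4) gives $\varphi_{D_w}(\zeta)\ge R(|K|+1-\zeta)$. Apply Lemma 2 with $\mu=v=-1$, taking $\lambda_u=1$ if $u\in K$ or $x_u>Ry_u$, and $\lambda_u=0$ otherwise. The claim follows because $y(K)\le|K|$. □

The next proof adapts to a tree the idea, used for knapsack covers in [3], of distributing lots evenly among several candidate solutions.

**Proposition 7** *If the costs are nonnegative and $H_v=0$ for all $v\in V$, then $\mathrm{OPT}\le2\,\mathrm{MIX}$.*

**Proof:** Let $(s,x,y)\in R^{MIX}$ and set $Z_{-1}=2s_{-1}$. Obtain $Z_u$ from $Z_{p(u)}$ as follows.

- If $y_u\ge1/2$, add $\min\{C,2x_u\}$.
- If $0<y_u<1/2$, add $q_u=x_u/y_u\le C$ on an event of probability $2y_u$ on which $Z_{p(u)}$ is smallest.
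- If $y_u=0$, add nothing.

Then $\mathbb E\,x'\le2x$ and $\mathbb E\,y'\le2y$. It remains to show that $Z_w\ge D_w$ for all $w\in V$.

Let $K=\{u\in P(w):y_u\ge1/2,\ 2x_u\ge C\}$ and $R=D_w-C|K|$. We may assume that $R>0$. Let $\tilde Z$ be the process obtained by the same rule with each $q_u$ replaced by $\min\{q_u,R\}$.

A step of the second kind replaces the quantile function $h$ of the supply by the nondecreasing rearrangement of $h+q_u\mathbf 1_{[0,2y_u)}$. This operation is monotone in both $h$ and $q_u$. By induction along $P(w)$, $\min Z_w\ge\min\tilde Z_w$.

If all values of a random variable are within $R$ of one another, this remains true when the smallest values are raised by a common amount of at most $R$. Hence $\min\tilde Z_w\ge\mathbb E\,\tilde Z_w-R$. By Lemma 6, $\mathbb E\,\tilde Z_w\ge C|K|+2R$, and so $\min Z_w\ge D_w$. □

The variables $s_v$ with $v\in V$ can be eliminated using (1). The convex hull of solutions is then full-dimensional in the variables $(s_{-1},x,y)$.

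**Corollary 8** *Let $hs_{-1}+Px+Qy\ge\delta$ define a facet of this convex hull other than $x_u\le Cy_u$ or $y_u\le1$. Then $hs_{-1}+Px+Qy\ge\delta/2$ on $R^{MIX}$.*

**Proof:** Feasibility is preserved by increasing $s_{-1}$, by raising $x_u$ to $Cy_u$, and by raising $y_u$ to $1$. So $h\ge0$. If $P_u<0$, all solutions on the facet have $x_u=Cy_u$, and if $Q_u<0$ they all have $y_u=1$. Both cases are excluded, so Proposition 7 applies. □

## 5 Wagner–Whitin Costs

Eliminating $x$ instead turns the objective into

$$\sum_{v\in V^+}H'_vs_v+\sum_{v\in V}(Q_vy_v+P_vd_v),\qquad\text{where } H'_v=H_v+P_v-\sum_{u:\,p(u)=v}P_u$$

and $P_{-1}=0$. We say that nonnegative costs are *Wagner–Whitin* if $H'\ge0$. For such costs, a factor $\kappa\ge1$ is established by any rounding with $\mathbb E\,s'\le\kappa s$ and $\mathbb E\,y'\le\kappa y$.

Fix $(s,x,y)\in R_0^{MIX}$. For $v\in V^+$ and $\alpha\ge0$, define

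$$\xi_v(\alpha)=\max_{w\in V}\big(D_w-C\lfloor\zeta_{vw}+\alpha\rfloor\big)^+,\qquad\text{where }\zeta_{vw}=y(P(w)\setminus P(v)).$$

This function is nonincreasing. Since $\zeta_{vv}=0$ for $v\in V$, Lemma 1 gives

$$\xi_v\ge D_v\ \text{ on }[0,1),\qquad\int_0^1(\xi_v(\alpha)-D_v)\,d\alpha\le s_v. \tag{9}$$

From $\zeta_{uw}\le\zeta_{p(u),w}\le\zeta_{uw}+y_u$ and the definition, we also have, for $u\in V$,

$$\xi_u(\alpha+y_u)\le\xi_{p(u)}(\alpha)\le\xi_u(\alpha)\le\xi_u(\alpha+1)+C. \tag{10}$$

The first bound uses shift rounding with a random step length, a device also found in [14].

**Proposition 9** *For Wagner–Whitin costs, $\mathrm{OPT}\le\frac e{e-1}\,\mathrm{MIX}_0$.*

**Proof:** Draw $\beta$ uniformly from $[1/e,1]$. Apply shift rounding to $t_u=\min\{1,y_u/\beta\}$, and let $\hat y$ be the incidence vector of the chosen nodes. Put

$$Z_v=\max_{w\in V}\big(D_w-C\,\hat y(P(w)\setminus P(v))\big)^+.$$

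Then $Z_v\ge D_v$ and $0\le Z_v-Z_{p(v)}\le C\hat y_v$. So (3) holds, and

$$\mathbb E\,y'\le y\,\mathbb E(1/\beta)=\tfrac e{e-1}\,y.$$

We claim that $\hat y(I)\ge k$ for every segment $I$, where $k=\lfloor y(I)+1-\beta\rfloor$. It is enough to show that $t(I)\ge k$. Suppose that exactly $j$ nodes of $I$ have $t_u=1$, where we may assume $j\le k-1$. The other nodes have $\sum y_u\ge k-1-j+\beta$, and thus $\sum t_u\ge k-j$. This proves the claim.

Each nonempty set $P(w)\setminus P(v)$ is a segment, so $Z_v\le\xi_v(1-\beta)$. By (9),

$$\mathbb E\,s'_v\le\frac e{e-1}\int_0^{1-1/e}(\xi_v(\alpha)-D_v)\,d\alpha\le\frac e{e-1}\,s_v.\qquad\square$$

### 5.1 Trees of Height Two

Now suppose that every node is the root, a child of the root or a grandchild of the root. This is the height at which the example of [6] occurs.

**Proposition 10** *For Wagner–Whitin costs on a tree of height at most two, $\mathrm{OPT}\le\frac43\,\mathrm{MIX}_0$.*

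**Proof:** Draw $\alpha$ uniformly from $[0,1)$.

*The root.* Let $Z_0=\xi_0(\alpha)$ and $Z_{-1}=\xi_{-1}(\alpha')$, where $\alpha'$ is the fractional part of $\alpha-y_0$. Since $\xi_{-1}(\alpha')=\xi_0(\alpha'+y_0)$, we have $Z_{-1}=Z_0$ if $\alpha\ge y_0$, and $Z_{-1}=\xi_0(\alpha+1)$ otherwise. By (9) and (10), conditions (3) hold at these two nodes, and the expectations of $s'_{-1},s'_0,y'_0$ are at most $s_{-1},s_0,y_0$.

*A child $u$ of the root.* Write $\eta=y_u$. If $\eta>3/4$, take $Z_u=\xi_u(\alpha)$, and $Z_w=\max\{Z_u,D_w\}$ for each child $w$ of $u$. Then $Z_w\le\xi_w(\alpha)$ and $Z_u\ge D_w-C\lfloor y_w+\alpha\rfloor$. Together with (9), (10) and $y'_u\le1\le\frac43\eta$, this gives feasibility and all the required bounds at $u$ and its children.

Assume then that $\eta\le3/4$. Let $J=[\frac13,\eta)\cup[1-\eta,1)$, where the first interval is empty if $\eta\le\frac13$. According as $\eta\le\frac13$, $\frac13<\eta<\frac12$ or $\eta\ge\frac12$, the measure of $J$ is $\eta$, $2\eta-\frac13$ or $\max\{\frac23,\eta\}$. In each case it is at most $\frac43\eta$. Define

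$$\pi=\begin{cases}\alpha&\text{if }\alpha<1-\eta,\\ \min\{3(\alpha+\eta-1),\ \tfrac34\alpha\}&\text{otherwise,}\end{cases}\qquad Z_u=\begin{cases}\xi_u(\pi)&\text{if }\alpha\in J,\\ \xi_0(\alpha)&\text{otherwise.}\end{cases}$$

We have $(\alpha+\eta-1)^+\le\pi\le\alpha$, so (10) gives $Z_0\le Z_u\le\xi_u(\pi)\le Z_0+C$. Also $Z_u\ge D_u$, because $\alpha\notin J$ implies $\alpha+\eta<1$. A set-up occurs only when $\alpha\in J$, so $\mathbb E\,y'_u\le\frac43\eta$.

For $f\in[0,1]$ put $f^*=\max\{f,1-\eta\}$. Then $\pi<f$ exactly when $\alpha\in[0,f)\cup[f^*,f^*+f/3)$. Hence

$$\Pr(\pi<f)=f+\min\{f/3,\ 1-f^*\}\le\tfrac43f. \tag{11}$$

As $\xi_u-D_u$ is nonnegative and nonincreasing on $[0,1)$, (9) and (11) give $\mathbb E\,s'_u\le\frac43s_u$.

*A child $w$ of $u$, with $\eta\le 3/4$.* Let $Z_w=\max\{Z_u,D_w\}$. Then $Z_w\le\xi_w(\pi)$, and as before $\mathbb E\,s'_w\le\frac43s_w$. Moreover

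$$Z_u\ge D_w-C\lfloor y_w+\pi\rfloor\ \text{ if }\alpha\in J,\qquad Z_u\ge D_w-C\lfloor y_w+\eta+\alpha\rfloor\ \text{ if }\alpha\notin J.$$

In each case the floor is at most $1$, so $x'_w\le C$.

Let $f=1-y_w$. Since $\pi=\alpha$ outside $J$, a set-up at $w$ requires $\pi\ge f$ or $\alpha\in L$, where $L=([f-\eta,f)\cap[0,1))\setminus J$. Let $\ell$ be the measure of $L$. We have $\ell\le\eta$, and also $\ell\le1-f$ because $L\subseteq[f-\eta,1-\eta)$. Thus $\ell\le1-f^*$.

In addition $\ell\le\frac13$. This is clear if $\eta\le\frac13$ or $\eta\ge\frac12$. Otherwise the complement of $J$ consists of $[0,\frac13)$ and $[\eta,1-\eta)$, each of length at most $\frac13$, and an interval of length $\eta$ that meets both contains $[\frac13,\eta)\subseteq J$.

Using (11), we conclude that

$$\mathbb E\,y'_w\le1-f-\min\{f/3,\ 1-f^*\}+\ell\le\tfrac43(1-f)=\tfrac43y_w.\qquad\square$$

This bound cannot be improved, even by using all the mixing sets.

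**Proposition 11** *There are uncapacitated instances of height two with Wagner–Whitin costs for which $\mathrm{OPT}/\mathrm{MIX}$ is arbitrarily close to $4/3$.*

**Proof:** Let $0<\varepsilon<1$ and $C=2$. The root has demand $0$ and children $u_1,\dots,u_{n+1}$ with $D_{u_i}=a_i:=1-\varepsilon^i$. For $i\le n$, node $u_i$ has one child $w_i$, with $D_{w_i}=1$. The nonzero costs are

$$Q_{u_i}=Q_{w_i}=1,\quad H_{u_i}=\varepsilon^{-i}\quad(i\le n),\qquad H_{u_{n+1}}=2n\,\varepsilon^{-(n+1)}.$$

Consider a feasible solution. If $Z_0\ge1$, the stock at $u_{n+1}$ costs at least $2n$. Otherwise each branch $\{u_i,w_i\}$ contains a set-up. If $Z_0<a_i$, branch $i$ has a set-up at $u_i$, and also either a set-up at $w_i$ or a stock of at least $\varepsilon^i$ at $u_i$. It then costs at least $2$. If $Z_0\ge a_{i+1}$, the stock at $u_i$ is at least $\varepsilon^i(1-\varepsilon)$, and the branch costs at least $2-\varepsilon$. At most one $i$ falls under neither case. Hence $\mathrm{OPT}\ge(2-\varepsilon)(n-1)$.

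To build a fractional point, let $f_v$ be the function on $(0,\infty)$ equal to $\frac12$ on $I_v$ and to $0$ elsewhere, where

$$I_{-1}=I_{u_{n+1}}=(0,a_{n+1}],\qquad I_0=\emptyset,$$

$$I_{u_i}=(0,a_i]\cup(a_{n+1},1],\qquad I_{w_i}=(a_i,1]\qquad(i\le n).$$

Then $F_v=f_{-1}+\sum_{u\in P(v)}f_u$ equals $1$ on $(0,D_v]$. Set $x_v=\int f_v$, $s_v=\int_{D_v}^\infty F_v$, $y_0=0$, and $y_v=\frac12$ for all other $v\in V$. This point satisfies (1). It has $s_{u_i}=\varepsilon^i/2$ for $i\le n$ and $s_{u_{n+1}}=0$, so its cost is $3n/2$.

For all $v$, $U$, $w$ and $0<\tau<D_w-D_v$, the bounds $f_u\le y_u$ give

$$1=F_w(D_v+\tau)\le F_v(D_v+\tau)+\sum_{u\in U}f_u(D_v+\tau)+\zeta^U_{vw}.$$

So for the system (5), the second integrand in (4) is at most $F_v(D_v+\tau)+\sum_{u\in U}f_u(D_v+\tau)$. Its integral is therefore at most $s_v+x(U)$, and by Lemma 1 the point lies in $R^{MIX}$. Now let $\varepsilon\to0$ and $n\to\infty$. □

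For trees of arbitrary height, the worst-case ratio $\mathrm{OPT}/\mathrm{MIX}$ thus lies between $4/3$ and $e/(e-1)$ for Wagner–Whitin costs, and between $4/3$ and $35$ for arbitrary nonnegative costs. The exact values remain open.

## References

[1] D. Bertsimas, C.-P. Teo, R. Vohra, On dependent randomized rounding algorithms, Oper. Res. Lett. 24 (1999), 105–114.

[2] T. Carnes, D.B. Shmoys, Primal-dual schema for capacitated covering problems, Math. Program. 153 (2015), 289–308.

[3] R.D. Carr, L.K. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, 11th ACM-SIAM SODA (2000), 106–115.

[4] D. Chakrabarty, E. Grant, J. Könemann, On column-restricted and priority covering integer programs, 14th IPCO, Springer LNCS 6080 (2010), 355–368. (An earlier use of grouping sizes by powers of two, as in Section 3.1.)

[5] M. Conforti, M. Di Summa, L.A. Wolsey, The mixing set with flows, SIAM J. Discrete Math. 21 (2007), 396–407.

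[6] M. Di Summa, L.A. Wolsey, Lot-sizing on a tree, Oper. Res. Lett. 36 (2008), 7–13.

[7] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Math. Program. 69 (1995), 335–349.

[8] Y. Guan, Stochastic lot-sizing with backlogging: computational complexity analysis, J. Global Optim. 49 (2011), 651–678.

[9] Y. Guan, S. Ahmed, G.L. Nemhauser, Cutting planes for multistage stochastic integer programs, Oper. Res. 57 (2009), 287–298.

[10] Y. Guan, S. Ahmed, G.L. Nemhauser, A.J. Miller, A branch-and-cut algorithm for the stochastic uncapacitated lot-sizing problem, Math. Program. 105 (2006), 55–84.

[11] Y. Guan, A.J. Miller, Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems, Oper. Res. 56 (2008), 1172–1183.

[12] O. Günlük, Y. Pochet, Mixing mixed-integer inequalities, Math. Program. 90 (2001), 429–457.

[13] R. Levi, A. Lodi, M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, Math. Oper. Res. 33 (2008), 461–474.

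[14] R. Levi, R. Roundy, D.B. Shmoys, M. Sviridenko, A constant approximation algorithm for the one-warehouse multiretailer problem, Management Sci. 54 (2008), 763–776.

[15] A.J. Miller, L.A. Wolsey, Tight formulations for some simple mixed integer programs and convex objective integer programs, Math. Program. 98 (2003), 73–88.

[16] Y. Pochet, L.A. Wolsey, Polyhedra for lot-sizing with Wagner–Whitin costs, Math. Program. 67 (1994), 297–323.

[17] C. Zhao, Y. Guan, Extended formulations for stochastic lot-sizing problems, Oper. Res. Lett. 42 (2014), 278–283.
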